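# The Price of a Fixed Blocklength: Sharp Limits on the AoI Gains of Scheduling and Feedback under Independent Block Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generate-at-will source sends status updates using a finite set of blocklengths, each with its own error probability. Errors are independent across updates, and there is no energy constraint. We determine the largest gain that adaptation can achieve over the best fixed blocklength, taken over all codebooks. Even with instantaneous acknowledgments, no rule for choosing blocklengths and idle times brings the average Age of Information (AoI) below $0.9115\ldots$ times that of the best fixed blocklength. Without feedback the factor is $0.9578\ldots$. For incremental-redundancy hybrid ARQ, compared with fixed blocks decoded at their end, it is $0.5936\ldots$. All three constants are sharp. For the average exponential AoI without hybrid ARQ, we find the exact infimum of the optimal cost over all codebooks whose best fixed blocklength has a given cost $J$. As $J\to\infty$, it grows as $\sqrt{J\ln J/2}$ with acknowledgments and is $2+\sqrt2$ times as large without them. Except for hybrid ARQ, the limits are approached with only two blocklengths.

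**Index Terms:** Age of Information, blocklength adaptation, feedback, hybrid ARQ, worst-case analysis.

## I. Introduction

The Age of Information (AoI) at a receiver is the time since its freshest update was generated [1], [2]. On a noisy link, the blocklength affects the AoI in two opposite ways. A short block delivers a fresher sample, while a long block is more likely to deliver anything at all.

One line of work handles this trade-off by optimizing a single blocklength [3]–[5]. For example, Yates et al. [5] showed that on an erasure channel, tuned fixed redundancy matches rateless coding as the payload grows. A second line uses feedback. Yao et al. [6] proved that an age threshold is optimal when two rates are available. Hybrid ARQ (HARQ) and preemption were optimized in [7]–[9].

Wegener and Jorswieck [10] recently found that a fixed blocklength can be suboptimal even without feedback, and gave sufficient conditions for its optimality. In their numerical study, mixing blocklengths gained little for the average AoI, about 2% in their example. It gained about 20% in an example with exponential AoI. The lower bounds in [6] and [10] depend on the codebook and do not show whether such numbers are typical or extreme.

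This leaves a question common to both lines of work: how much can a designer lose by using the best fixed blocklength? We answer it for the model of [10] and for its extensions with feedback. The contributions are the following.

- With acknowledgments, adaptation lowers the average AoI by less than 8.85% for every codebook. We give the sharp constant and the exact corresponding bound for the exponential AoI (Theorem 1).
- Without feedback, the gain in average AoI is below 4.22%. We again give sharp bounds for both metrics (Theorem 2).
- For the exponential AoI the relative gain is unbounded. However, a finite fixed-blocklength cost never exceeds the square of the optimal cost with acknowledgments (Corollary 1).
- With incremental-redundancy HARQ, the gain in average AoI is below 40.7%, and we give the sharp constant (Theorem 3).

We are not aware of earlier sharp bounds of this kind. They concern the worst case over codebooks and do not identify the optimal policy for a given one.

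The proofs pass to an error curve on which all fixed blocklengths tie. This resembles the use of the equal-revenue distribution in auction theory [11]. The main step is to show that, without HARQ, only the two ends of this curve are needed. We use the scalar recursions of [10] and the standard verification method for average-cost control [12]. Our extremal feedback policy has the threshold form found in [6].

Section II gives the model and Section III the reduction. Sections IV, V and VI treat acknowledgments, open-loop schedules and HARQ. Section VII evaluates the bounds, and Section VIII concludes. The proofs are in the appendices.

*Notation:* We write $\bar x=1-x$ and $x^+=\max\{x,0\}$.

## II. System Model

A codebook is a set $\mathcal C=\{(n_1,\epsilon_1),\ldots,(n_K,\epsilon_K)\}$ with real blocklengths $0<n_1<\cdots<n_K$ and $1>\epsilon_1>\cdots>\epsilon_K\ge0$. A transmission with the $j$-th pair carries a fresh update and occupies the link for time $n_j$. It fails with probability $\epsilon_j$, independently of the past.

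The age $\Delta(t)$ starts at $\Delta(0)=n_1$ and grows at unit rate. It is reset to $n_j$ at the end of a successful transmission of length $n_j$. Before each transmission, the source may choose a finite idle time. As in [10], the metrics are

$$
\Delta_{\rm avg}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad
\Delta_{\exp}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Te^{\alpha\Delta(t)}\,dt, \tag{1}
$$

where $\alpha>0$. We compare three policy classes.

- **fix:** One pair is used throughout, without idling.
- **ol:** The blocklengths and idle times form an arbitrary, possibly random, sequence chosen without observing any outcome.
- **fb:** Each decision may be randomized and may depend on all earlier decisions and outcomes.

Policies with delayed or noisy acknowledgments can be simulated within fb. A superscript denotes the infimum over a class, as in $\Delta^{\rm fb}_{\rm avg}$. The HARQ class is defined in Section VI.

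## III. Reduction to an Extremal Error Curve

To treat both metrics at once, let $g(x)=(e^{\alpha x}-1)/\alpha$ for $\alpha>0$ and $g(x)=x$ for $\alpha=0$. The *cost* of a policy is $\limsup_T T^{-1}\mathbb E\int_0^Tg(\Delta(t))\,dt$. It equals $\Delta_{\rm avg}$ for $\alpha=0$ and $(\Delta_{\exp}-1)/\alpha$ otherwise.

A change of time unit multiplies $\Delta_{\rm avg}$ by a constant. It leaves $\Delta_{\exp}$ unchanged if $\alpha$ is rescaled inversely. For the average AoI, we choose the unit so that $\Delta^{\rm fix}_{\rm avg}=1$ and put $J=1$. For the exponential AoI with $J=\Delta^{\rm fix}_{\exp}\in(1,\infty)$, we choose it so that $\alpha=1-1/J$. In both cases the best fixed blocklength has cost $J$, and

$$
0\le\alpha<1,\qquad J=1/\bar\alpha=1+\alpha J. \tag{2}
$$

All constants below are computed in this normalization, so they depend only on $J$. For $n>0$, define

$$
g_n=g(n),\qquad G_n=\int_0^ng(x)\,dx,\qquad r_n=\frac{G_n}{g_n},\qquad \mu_n=J(1-r_n). \tag{3}
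$$

Since $g'=1+\alpha g$, we have $g_n=n+\alpha G_n$, that is, $n/g_n=1-\alpha r_n$.

Consider a transmission $(n,\epsilon)$ that starts at age $x$ and ends at age $X'$, and put $\rho=\epsilon e^{\alpha n}$. The identity $g(x+s)=g(s)+e^{\alpha s}g(x)$ gives

$$
\int_0^ng(x+s)\,ds=G_n+g_ng(x),\qquad \mathbb E[g(X')]=g_n+\rho\,g(x). \tag{4}
$$

The function $(g_n^2+G_n)/n$ increases strictly from $0$ to $\infty$. We can therefore define $N>0$ and $D$ by

$$
g_N^2+G_N=JN,\qquad D=J-g_N. \tag{5}
$$

The *extremal error curve* is

$$
\epsilon^*(n)=1-\frac{ne^{-\alpha n}}{1-r_n}\quad(0<n\le N),\qquad \epsilon^*(n)=0\quad(n>N). \tag{6}
$$

For the average AoI, $N=2/3$, $D=1/3$, and $\epsilon^*(n)=(2-3n)/(2-n)$ on $(0,N]$.

**Lemma 1.**

*(a) The function $r_n$ is increasing and concave, with $0<r_n\le n/2$. The function $\theta_n=e^{\alpha n}r_n/g_n$ is nondecreasing and at least $1/2$.*

*(b) We have $g_N=\mu_N$, so $D=Jr_N\in(0,J)$. If $n\le N$ and $\epsilon=\epsilon^*(n)$, then*

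$$
\bar\rho=g_n/\mu_n\in(0,1],\qquad G_n+g_n\mu_n=Jn. \tag{7}
$$

*(c) Repeating a pair $(n,\epsilon)$ has cost at least $J$ if and only if $\epsilon\ge\epsilon^*(n)$. The cost equals $J$ when $n\le N$ and $\epsilon=\epsilon^*(n)$.*

Appendix A proves the lemma. Call a pair *admissible* if $\epsilon^*(n)\le\epsilon\le1$. Every pair of a normalized codebook is admissible.

We cut each idle period into pieces of length $n_K$ and at most one shorter piece. Each piece is treated as a transmission with an admissible pair $(n,1)$. Let $0=T_0<T_1<\cdots$ be the starting times of all transmissions in this wider sense.

**Lemma 2.** *Let $\lambda\ge0$. Let $(\mathcal F_i)$ be a filtration to which $T_i$ and random variables $H_i$ are adapted, with $0\le H_i\le J\,\mathbb E[g(\Delta(T_i))\mid\mathcal F_i]$. Put*

$$
Q_i=\mathbb E\Big[\int_{T_i}^{T_{i+1}}\big(g(\Delta(t))-\lambda\big)dt+H_{i+1}-H_i\,\Big|\,\mathcal F_i\Big]. \tag{8}
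$$

*(a) If $Q_i\ge0$ for all $i$, the cost is at least $\lambda$.*

*(b) If $\xi\ge0$ and $Q_i\le\xi\,\mathbb E[T_{i+1}-T_i\mid\mathcal F_i]$ for all $i$, the cost is at most $\lambda+\xi$.*

See Appendix B for the proof.

## IV. The Largest Gain with Acknowledgments

At the short end of the curve, $1-\epsilon^*(n)=n+O(n^2)$. Repeating a very short block therefore approximates a unit-rate Poisson stream of instantaneous deliveries. The other end is the error-free pair $(N,0)$. We show that the best use of the whole curve is to send very short blocks until the age reaches a threshold $\tau$, and then one error-free block.

Define $\tau>N$ and $\delta_{\rm fb}$ by

$$
e^{\tau}\big(1+g(N-\tau)\big)=e^N-N,\qquad \delta_{\rm fb}(J)=De^{-\bar\alpha\tau}. \tag{9}
$$

The left side of the first equation equals $e^N$ at $\tau=N$. Its derivative $\bar\alpha e^\tau g(N-\tau)$ is negative for $\tau>N$ and tends to $-\infty$. Hence $\tau$ exists and is unique.

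With $\delta=\delta_{\rm fb}(J)$ and $\lambda=J-\delta$, define

$$
h(x)=\begin{cases}Jg(x)-\delta(e^x-1),&0\le x\le\tau,\\ h(\tau)+g_N\big(g(x)-g(\tau)\big),&x>\tau,\end{cases} \tag{10}
$$

$$
Q(x;n,\epsilon)=\int_x^{x+n}\big(g(s)-\lambda\big)ds+\bar\epsilon h(n)+\epsilon h(x+n)-h(x). \tag{11}
$$

**Lemma 3.** *We have $0\le h\le Jg$, and $Q(x;n,\epsilon)\ge0$ for all $x\ge0$ and all admissible pairs. Moreover, $Q(x;N,0)=0$ for $x\ge\tau$, and $Q(x;n,\epsilon^*(n))=O(n^2)$ as $n\to0$, uniformly for $0\le x\le\tau$.*

This is the central estimate of the paper. It is proved in Appendix C and leads to the main result.

**Theorem 1.** *Every codebook satisfies*

$$
\Delta^{\rm fb}_{\rm avg}\ge\Big(1-\frac{e^{-\tau_0}}3\Big)\Delta^{\rm fix}_{\rm avg}=(0.9115\ldots)\,\Delta^{\rm fix}_{\rm avg}, \tag{12}
$$

*where $\tau_0>2/3$ solves $e^{\tau_0}(5/3-\tau_0)=e^{2/3}-2/3$. For every positive exponent and every codebook with $J=\Delta^{\rm fix}_{\exp}<\infty$,*

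$$
\Delta^{\rm fb}_{\exp}\ge\Phi_{\rm fb}(J):=J-(1-1/J)\,\delta_{\rm fb}(J). \tag{13}
$$

*Both bounds are sharp. For each prescribed value of the fixed-blocklength metric, and each exponent in (13), the right side is the infimum of the left side over codebooks with two blocklengths.*

The extremal codebooks contain a very unreliable block. When all blocks are reliable, a simpler argument gives a stronger bound.

**Proposition 1.** *Every codebook with largest error probability $\epsilon_1$ satisfies*

$$
\Delta^{\rm fb}_{\rm avg}\ge\Big(1-\frac{2\epsilon_1^2}{3(3-\epsilon_1)}\Big)\Delta^{\rm fix}_{\rm avg}. \tag{14}
$$

Appendix D proves both statements.

## V. The Largest Gain without Feedback

Condition on the decision sequence of an open-loop policy. By (4), the scalar $y_i=\mathbb E[g(\Delta(T_i))]$ then evolves as $y\mapsto g_n+\rho y$. This is the state used in [10], up to an affine change of variable.

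Define $\sigma>0$ and $\delta_{\rm ol}$ by

$$
e^\sigma-1-\sigma=\bar\alpha N,\qquad \delta_{\rm ol}(J)=\bar\alpha D^2e^{-\sigma}. \tag{15}
$$

Now let $\delta=\delta_{\rm ol}(J)$, $\lambda=J-\delta$ and $\hat y=J-De^{-\sigma}>g_N$. Define $V$ by $V(0)=0$ and

$$
V'(y)=\begin{cases}J-\dfrac{J\delta}{J-y},&0\le y\le\hat y,\\ g_N,&y\ge\hat y.\end{cases} \tag{16}
$$

The counterpart of (11) is

$$
Q^{\rm ol}(y;n,\epsilon)=G_n+g_ny-\lambda n+V(g_n+\rho y)-V(y). \tag{17}
$$

**Lemma 4.** *We have $0\le V(y)\le Jy$, and $Q^{\rm ol}(y;n,\epsilon)\ge0$ for all $y\ge0$ and all admissible pairs. Moreover, $Q^{\rm ol}(y;N,0)=0$ for $y\ge\hat y$, and $Q^{\rm ol}(y;n,\epsilon^*(n))=O(n^2)$ as $n\to0$, uniformly for $0\le y\le\hat y$.*

**Theorem 2.** *Let $\sigma_0>0$ solve $e^{\sigma_0}=\sigma_0+5/3$. Every codebook satisfies*

$$
\Delta^{\rm ol}_{\rm avg}\ge\Big(1-\frac{e^{-\sigma_0}}9\Big)\Delta^{\rm fix}_{\rm avg}=(0.9578\ldots)\,\Delta^{\rm fix}_{\rm avg}. \tag{18}
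$$

*For every positive exponent and every codebook with $J=\Delta^{\rm fix}_{\exp}<\infty$,*

$$
\Delta^{\rm ol}_{\exp}\ge\Phi_{\rm ol}(J):=J-(1-1/J)\,\delta_{\rm ol}(J). \tag{19}
$$

*Both bounds are sharp in the sense of Theorem 1. They are approached by periodic schedules in which one long block alternates with a run of short blocks.*

Appendix E proves the lemma and the theorem. The next corollary, proved in Appendix F, quantifies the contrast between the two metrics observed in [10].

**Corollary 1.** *If $\Delta^{\rm fix}_{\exp}<\infty$ and $X=\Delta^{\rm fb}_{\exp}$, then $\Delta^{\rm fix}_{\exp}\le X(X-1)/\ln X\le X^2$. As $J\to\infty$,*

$$
\Phi_{\rm fb}(J)\sim\sqrt{\tfrac12J\ln J},\qquad \Phi_{\rm ol}(J)\sim(2+\sqrt2)\sqrt{\tfrac12J\ln J}. \tag{20}
$$

*In particular, $\Delta^{\rm fix}_{\exp}/\Delta^{\rm ol}_{\exp}$ is unbounded over codebooks with two blocklengths.*

## VI. The Largest Gain with Hybrid ARQ

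Suppose now that the codebook is a rate-compatible family. Each update has a decoding time $S\in\{n_1,\ldots,n_K,\infty\}$ with $\mathbb P(S>n_j)=\epsilon_j$, independently of the past. The source learns the result of each decoding attempt at once. After a failure, it either continues immediately or discards the update permanently. It may idle between updates.

An update in progress produces no observation other than failure. A policy in this class, denoted harq, therefore amounts to choosing a cutoff $\ell\in\{n_1,\ldots,n_K\}$ for each update, based on the past. The update occupies time $\min\{S,\ell\}$ and resets the age to $S$ if $S\le\ell$.

The benchmark remains that of Section II, in which a block is decoded only at its end. It differs in this respect from the fixed-redundancy scheme of [5].

**Theorem 3.** *Let $M=2-4\ln\frac32$ and $M_2=\frac{20}3-16\ln\frac32$. The equation*

$$
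M(1-\bar Me^{-v})+\bar M\int_0^v\frac{2s}{2-s}\,(1-e^{s-v})\,ds=M^2+\frac{M_2}2 \tag{21}
$$

*has a unique root $v\in(0,1/2)$, and every codebook satisfies*

$$
\Delta^{\rm harq}_{\rm avg}\ge(1-\bar Me^{-v})\,\Delta^{\rm fix}_{\rm avg}=(0.5936\ldots)\,\Delta^{\rm fix}_{\rm avg}. \tag{22}
$$

*No larger constant is valid for all finite codebooks.*

Appendix G contains the proof.

## VII. Numerical Results

The roots above are $\tau_0\approx1.327$, $\sigma_0\approx0.969$ and $v\approx0.426$. Table I lists rounded values of the exponential bounds.

**Table I. Infimum of the exponential AoI over codebooks with $\Delta^{\rm fix}_{\exp}=J$.**

| $J$ | 2 | 10 | 60 | 1000 |
|---|---|---|---|---|
| Open loop, $\Phi_{\rm ol}(J)$ | 1.92 | 7.9 | 31.6 | 200.5 |
| Acknowledgments, $\Phi_{\rm fb}(J)$ | 1.83 | 6.0 | 16.9 | 73.0 |

For the codebook $\{(59,0.85),(280,0.01)\}$, a periodic schedule in [10] lowers the average AoI from about 423 to 413. By Theorem 2, no open-loop schedule goes below 405. By Theorem 1, no policy in fb goes below 385. Both limits persist after adding any number of pairs that do not improve on the best fixed blocklength.

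The LDPC codebook of [10] has $\epsilon_1=0.22$, so Proposition 1 limits the gain in average AoI within fb to 1.2%. If all error probabilities are at most $0.1$, the limit is 0.23%.

## VIII. Conclusion

For a single generate-at-will source with independent block errors and no energy constraint, choosing blocklengths according to the age gains less than 8.85% in average AoI, whatever the codebook. Incremental redundancy can gain much more, but less than 40.7%. For the exponential AoI, the gain from mixing blocklengths is unbounded, and its exact extent is given by $\Phi_{\rm ol}$ and $\Phi_{\rm fb}$. The exponential AoI under HARQ and channels with memory are not covered by these results.

## Appendix A: Proof of Lemma 1

For $\alpha=0$ we have $r_n=n/2$ and $\theta_n=1/2$. For $\alpha>0$, let

$$
B(u)=\frac{u}{e^u-1}=\frac u2\coth\frac u2-\frac u2 .
$$

This function is decreasing, and $B'(0)=-1/2$. It is convex because $(w\coth w)''=2(w\coth w-1)/\sinh^2w\ge0$. Direct calculation gives $r_n=(1-B(\alpha n))/\alpha$ and $\theta_n=1+B'(\alpha n)$. Convexity of $g$ gives $G_n\le ng_n/2$. This proves (a).

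By (2), $(Jn-G_n)/g_n=J(1-\alpha r_n)-r_n=\mu_n$. Hence (5) gives $g_n<\mu_n$ for $n<N$, equality at $N$, and $g_n>\mu_n$ for $n>N$. On the curve (6) with $n\le N$,

$$
\bar\rho=-\alpha g_n+\frac n{1-r_n}=\frac{\bar\alpha g_n}{1-r_n}=\frac{g_n}{\mu_n}.
$$

This proves (b).

By (4), repeating $(n,\epsilon)$ has cost $(G_n+g_n^2/\bar\rho)/n$ if $\rho<1$, and infinite cost otherwise. For $\rho<1$, the cost is at least $J$ exactly when $g_n/\bar\rho\ge\mu_n$. This always holds for $n\ge N$. For $n\le N$ it is equivalent to $\epsilon\ge\epsilon^*(n)$, with equality on the curve. ∎

## Appendix B: Proof of Lemma 2

Let $\Lambda(T)=\mathbb E\int_0^Tg(\Delta(t))\,dt$ and $\nu=\min\{i:T_i\ge T\}$. The stopping time $\nu$ is bounded, and $T\le T_\nu\le T+n_K$. Summing (8) over $i<\nu$ gives

$$
\mathbb E\int_0^{T_\nu}g(\Delta(t))\,dt=\lambda\,\mathbb ET_\nu+\mathbb EH_0-\mathbb EH_\nu+\mathbb E\sum_{i<\nu}Q_i .
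$$

In case (b), this yields $\Lambda(T)\le(\lambda+\xi)(T+n_K)+\mathbb EH_0$, as required.

In case (a), no update is delivered in $(T_\nu,T_\nu+n_1)$. Therefore

$$
\lambda T-\Lambda(T+n_K)\le\mathbb EH_\nu\le J\,\mathbb E\,g(\Delta(T_\nu))\le\frac J{n_1}\big(\Lambda(T+2n_K)-\Lambda(T)\big).
$$

If the cost were below $\lambda$, the left side would tend to infinity. So would the increments of $\Lambda$ on the right, forcing $\Lambda(T)/T\to\infty$, a contradiction. The same argument applies to HARQ, with each update counted as one transmission. ∎

## Appendix C: Proof of Lemma 3

**Step 1: Reduction to the curve.** Put $\eta(s)=D(1-e^{-\bar\alpha s})^+$. By (9) and (10),

$$
h'(x)=e^{\alpha x}\big(g_N+\eta(\tau-x)\big). \tag{23}
$$

Thus $h'/g'$ is nonincreasing with values in $[g_N,J]$. It follows that $0\le h\le Jg$ and that $h/g$ is nonincreasing.

Let $k=g-\lambda+h'$. By (2), $k=h$ on $[0,\tau]$. Beyond $\tau$, $k$ increases, so $k\ge0$ everywhere. We can rewrite (11) as

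$$
Q(x;n,\epsilon)=\int_x^{x+n}k(s)\,ds-\bar\epsilon\big(h(x+n)-h(n)\big). \tag{24}
$$

The functions $h$ and $k$ are locally Lipschitz, and $1-\epsilon^*(n)=n+O(n^2)$. Hence (24) gives the $O(n^2)$ claim.

Equation (24) also shows that $Q$ is nondecreasing in $\epsilon$. In addition,

$$
\partial_nQ(x;n,0)=g(x+n)-\lambda+h'(n)\ge k(n)\ge0 .
$$

It therefore suffices to prove $Q\ge0$ for $n\le N$ and $\epsilon=\epsilon^*(n)$. Fix such a pair and define

$$
b=\bar\rho(J-\mu_n)=\frac{G_n}{1-r_n}>0,\qquad
\gamma=\bar\rho(\mu_n-g_N)=\frac{g_n(r_N-r_n)}{1-r_n}\ge0. \tag{25}
$$

Then $b+\gamma=\bar\rho D$ and $\gamma=g_n-\bar\rho g_N$. Differentiating (11) and using (23), we obtain

$$
\partial_xQ=-e^{\alpha x}f(\tau-x),\qquad f(s)=\eta(s)-\rho\,\eta(s-n)-\gamma. \tag{26}
$$

For $s\le0$ we have $f(s)=-\gamma\le0$. Since $n<\tau$, (24) gives $Q(0;n,\epsilon)=\int_0^nh$. With $z=e^{\alpha\tau}$, it follows that for all $x\ge0$,

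$$
Q(x;n,\epsilon)\ge\int_0^nh(s)\,ds-z\int_0^\tau f(s)^+e^{-\alpha s}ds. \tag{27}
$$

**Step 2: The error-free block.** We have $Dz=\delta e^\tau$ and $g_N-g(\tau)=zg(N-\tau)$. Equations (4), (5) and (9) then give

$$
\begin{aligned}
Q(\tau;N,0)&=\delta(N-e^N+e^\tau)+D\big(g_N-g(\tau)\big)\\
&=\delta\big[N-e^N+e^\tau(1+g(N-\tau))\big]=0 .
\end{aligned}
$$

For this pair $f=\eta$, so (26) shows that $Q(x;N,0)=0$ for all $x\ge\tau$. Define

$$
m=\frac1{G_N}\int_0^Nh,\qquad Y=z(1-e^{-\tau}),\qquad I=z\int_0^\tau(1-e^{-\bar\alpha s})e^{-\alpha s}ds=g(\tau)-Y .
$$

Integrating (26) over $[0,\tau]$ for the pair $(N,0)$ gives $mG_N=DI$. Since $G_N=r_Ng_N=D(1-r_N)$,

$$
I=(1-r_N)m. \tag{28}
$$

Return to a general $n\le N$. Because $h/g$ is nonincreasing, (25) and (28) give

$$
\int_0^nh\ge mG_n=bI+\gamma r_nm .
$$

By (27), it remains to prove

$$
z\int_0^\tau f(s)^+e^{-\alpha s}ds\le bI+\gamma r_nm. \tag{29}
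$$

**Step 3: Estimating the integral.** Let $c=D(1-\epsilon e^n)$ and $\tilde f(s)=b-ce^{-\bar\alpha s}$. Then $f=\tilde f$ for $s\ge n$, while

$$
\tilde f(s)-f(s)=\rho D\big(e^{\bar\alpha(n-s)}-1\big)\ge0\qquad(0\le s\le n). \tag{30}
$$

If $c\ge b$, then $f(s)^+\le b(1-e^{-\bar\alpha s})$ for $s\ge0$, and (29) follows.

Suppose $c<b$. Then $\tilde f>0$ on $[0,\infty)$, so

$$
W:=\int_0^n(\tilde f-f^+)e^{-\alpha s}ds\ge0 .
$$

Since $z\ge Y$,

$$
z\int_0^\tau f^+e^{-\alpha s}ds=bI+(b-c)Y-zW\le bI+Y(b-c-W). \tag{31}
$$

On $[0,n]$ the function $f$ is concave, with $f(0)=-\gamma$ and $f(n)>0$. Hence $f^+-f\le\gamma(1-s/n)$ there. The function $e^{-\alpha x}g(x)/x$ is nonincreasing, so $(1-s/n)e^{-\alpha s}\le g(n-s)/g_n$. The last expression integrates to $r_n$ over $[0,n]$. Together with the integral of (30), this gives

$$
W\ge\epsilon D(e^n-1-g_n)-\gamma r_n .
$$

Now use $b=\bar\rho D-\gamma$, the identity $\bar\rho-\bar\epsilon+\epsilon g_n=\bar\alpha\epsilon g_n$, and $\bar\alpha D=r_N$. We obtain

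$$
b-c-W\le r_N\epsilon g_n-\gamma(1-r_n)=g_n(r_n-r_N\bar\epsilon).
$$

In view of (31), inequality (29) follows from the two scalar inequalities

$$
g_n(r_n-r_N\bar\epsilon)\le\gamma r_ne^{-\alpha N},\qquad Y\le e^{\alpha N}m. \tag{32}
$$

**Step 4: The first inequality in (32).** Put $\hat g_n=e^{-\alpha n}g_n=r_n/\theta_n$. By (6), applied at $n$ and at $N$,

$$
\bar\epsilon(1-r_n)=(1-\alpha r_n)\hat g_n,\qquad 1-r_N=(1-\alpha r_N)\hat g_N. \tag{33}
$$

Also $e^{-\alpha N}=1-\alpha\hat g_N$. The right side of the claimed inequality minus its left side, divided by $b$, is therefore

$$
\begin{aligned}
&(r_N-r_n)(1-\alpha\hat g_N)-(1-r_n)+(1-\alpha r_n)\frac{r_N\hat g_n}{r_n}\\
&\qquad=(1-\alpha r_n)\,r_N\Big(\frac1{\theta_n}-\frac1{\theta_N}\Big).
\end{aligned}
$$

This is nonnegative by Lemma 1(a).

**Step 5: The second inequality in (32).** We have $z=Y+\delta/D$ and $z=1+\alpha(I+Y)$. Solving for $Y$ and using (28) gives

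$$
Y=J+\alpha g_Nm-\delta/r_N .
$$

By (10), $m=J-\delta(e^N-1-N)/G_N$. Since $e^{\alpha N}=1+\alpha g_N$,

$$
e^{\alpha N}m-Y=\frac\delta{G_N}\big[N-(e^N-1-g_N)\big]. \tag{34}
$$

Let $\kappa=1-r_N=\bar\alpha g_N$. Equation (33) and $\theta_N\ge1/2$ give $\kappa\le\hat g_N\le2r_N$, so $\kappa\le2/3$. Also $\bar\alpha N\le\kappa$, and $(e^u-1)/u$ is increasing. Hence

$$
e^N-1-g_N=\int_0^Ne^{\alpha x}(e^{\bar\alpha x}-1)\,dx\le g_N(e^{\bar\alpha N}-1)\le N(e^\kappa-1)<N,
$$

because $e^{2/3}<2$. Thus (34) is positive. ∎

## Appendix D: Proofs of Theorem 1 and Proposition 1

*Theorem 1.* Normalize as in Section III. Let $\mathcal F_i$ contain the history up to $T_i$, including the decision taken at $T_i$, and put $H_i=h(\Delta(T_i))$. Then $Q_i$ is (11), evaluated at the current age and the chosen pair. Lemmas 1(c), 3 and 2(a) show that every policy in fb has cost at least $\lambda=J-\delta_{\rm fb}(J)$. For $J=1$ this is (12). For $J>1$, multiplying by $\alpha$ and adding $1$ gives (13).

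For sharpness, take $\mathcal C_n=\{(n,\epsilon^*(n)),(N,0)\}$ with $n<N$. Both pairs have fixed-blocklength cost $J$. Send the short block when the age is below $\tau$, and the long block otherwise. Lemmas 3 and 2(b) bound the cost by $\lambda+O(n)$. Let $n\to0$ and undo the change of time unit. ∎

*Proposition 1.* Take $\alpha=0$, and let $n_0\in(0,2/3]$ satisfy $\epsilon^*(n_0)=\epsilon_1$. Every blocklength and every age is at least $n_0$. Use the potential $h(x)=2x/3$ and

$$
\lambda=1-\frac{\epsilon_1}3\Big(1-\frac{3n_0}2\Big)=\frac23+\frac{n_0}2+\frac{\epsilon_1n_0}3=1-\frac{2\epsilon_1^2}{3(3-\epsilon_1)} .
$$

Then (11) becomes $Q=(n-\frac23\bar\epsilon)x+n(\frac n2+\frac23-\lambda)$. This is nonnegative for $n\ge2/3$. For an idle piece, $Q/n\ge n_0+\frac23-\lambda\ge0$. For an admissible pair with $n_0\le n\le2/3$,

$$
\frac Qn\ge1-\lambda-\frac{\epsilon^*(n)}3\Big(1-\frac n2-n_0\Big)\ge0,
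$$

since the subtracted product is largest at $n=n_0$. Lemma 2(a) gives (14). ∎

## Appendix E: Proofs of Lemma 4 and Theorem 2

*Lemma 4.* The derivative $V'$ is Lipschitz with values in $[g_N,J]$, so $0\le V(y)\le Jy$. On $[0,\hat y]$ it satisfies

$$
y-\lambda+(1-\bar\alpha y)V'(y)=0. \tag{35}
$$

On the curve, $g_n=n+O(n^2)$ and $\bar\rho=\bar\alpha n+O(n^2)$. Thus (35) gives the $O(n^2)$ claim.

Equation (35) also implies $V'(y)\ge\lambda-y$, first on $[0,\hat y]$ and then for all $y\ge0$. Consequently,

$$
\partial_nQ^{\rm ol}(y;n,0)\ge g_n-\lambda+V'(g_n)\ge0 .
$$

Since $Q^{\rm ol}$ is also nondecreasing in $\epsilon$, we may assume $n\le N$ and $\epsilon=\epsilon^*(n)$.

The next state is then $y'=\mu_n+\rho(y-\mu_n)$, and (7) gives

$$
Q^{\rm ol}=\delta n-\Gamma,\qquad \Gamma=\int_{y'}^y\big(V'(u)-\mu_n\big)du .
$$

Put $q=J\delta$ and $r_*=\sqrt q/J=r_Ne^{-\sigma/2}$. We must show $\Gamma\le q\bar\alpha n$.

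The integrand is nonnegative below $y_*=J-q/(Jr_n)\le\hat y$ and nonpositive above it. Moreover, $y_*\ge\mu_n$ exactly when $r_n\ge r_*$. Since $y'$ lies between $y$ and $\mu_n$, we have $\Gamma\le0$ except possibly in the following two cases.

**(i) $y>\mu_n$ and $r_n>r_*$.** Let $F(u)=u^2-1-2\ln u$. Then

$$
\Gamma\le\int_{\mu_n}^{y_*}\big(V'(u)-\mu_n\big)du=qF(r_n/r_*). \tag{36}
$$

By (15), $F(r_N/r_*)=\bar\alpha N$. For $n=N$ and $y\ge\hat y$, (36) is an equality, which gives $Q^{\rm ol}(y;N,0)=0$.

In general, convexity of $F$, the value $F(1)=0$, and concavity of $r_n$ give

$$
F(r_n/r_*)\le\bar\alpha N\Big(1-\frac{r_N-r_n}{r_N-r_*}\Big)\le\bar\alpha\Big(N-(N-n)\frac{Nr'_N}{r_N-r_*}\Big).
$$

It therefore suffices to show $Nr'_N\ge r_N-r_*$. Differentiation gives $r'_N=(N-r_N)/g_N\ge r_N/g_N$. Also, $g_N^2\le JN$ by (5), and $F(u)\ge(u-1)^2$. Hence

$$
Nr_N'\ge r_N\sqrt{\bar\alpha N}\ge r_N\Big(\frac{r_N}{r_*}-1\Big)\ge r_N-r_* .
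$$

**(ii) $y<\mu_n$ and $r_n<r_*$.** Here $n<N$, so $\rho>0$. Put $\zeta=J-y'>0$. Then $y'-y=(\bar\rho/\rho)(\zeta-Jr_n)$, and $\mu_n-V'\le q/\zeta-Jr_n$ on $[y,y']$. Using $\zeta+q/\zeta\ge2\sqrt q$, we get

$$
\Gamma\le\frac{\bar\rho}\rho(\zeta-Jr_n)\Big(\frac q\zeta-Jr_n\Big)\le\frac{\bar\rho}{\rho}\,q\Big(1-\frac{r_n}{r_*}\Big)^2\le\frac{\bar\rho}{\rho}\,q\Big(1-\frac{r_n}{r_N}\Big)^2 .
$$

By (7),

$$
\frac{\bar\rho}\rho=\frac{\bar\alpha n}{(1-\alpha r_n)(1-r_n-\bar\alpha g_n)} .
$$

Each factor in the denominator is at least $1-r_n/r_N$. For the first, this follows from $\alpha r_N<1$. For the second, $g_n/r_n$ is nondecreasing, because $g_n$ is convex, $r_n$ is concave, and both vanish at zero. Thus $\bar\alpha g_n\le(1-r_N)r_n/r_N$, as needed. We conclude that $\Gamma\le q\bar\alpha n$. ∎

*Theorem 2.* Let every $\mathcal F_i$ be generated by the whole decision sequence. Put $y_i=\mathbb E[g(\Delta(T_i))\mid\mathcal F_i]$ and $H_i=V(y_i)$. By (4), $Q_i$ is given by (17). Lemmas 4 and 2(a) show that the cost is at least $J-\delta_{\rm ol}(J)$, which gives (18) and (19).

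For sharpness, use $\mathcal C_n$ from Appendix D. Send the short block when $y_i<\hat y$, and the long block otherwise. By Lemmas 4 and 2(b), the cost is at most $\lambda+O(n)$. For small $n$ we have $\mu_n>\hat y$, so each run of short blocks is finite. The long block resets $y$ to $g_N$. The schedule is therefore periodic from the first long block on, and removing the initial run does not change its cost. ∎

## Appendix F: Proof of Corollary 1

For $\alpha>0$, (2) and (5) give $J=e^{\alpha N}(e^{\alpha N}-1)/(\alpha N)$. Since $\delta_{\rm fb}\le D$, Theorem 1 gives $X\ge1+\alpha g_N=e^{\alpha N}$. The first claim follows because $x(x-1)/\ln x$ is increasing and at most $x^2$ for $x>1$.

As $J\to\infty$, we have $\alpha\to1$ and $N\to\infty$. Since $G_N<g_N$, (5) gives $g_N^2\sim JN$. Taking logarithms yields $N\sim\frac12\ln J$, so $g_N\sim\sqrt{J\ln J/2}$.

By (9), $1+g(N-\tau)>0$, that is, $\tau<N+(\ln J)/\alpha$. Hence $\tau=o(g_N)$. Moreover,

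$$
g_N\le J-De^{-\tau/J}\le g_N+\tau .
$$

By (15), $\sigma\sim\sqrt{2N/J}\sim\sqrt2\,g_N/J$. Therefore

$$
J-\delta_{\rm ol}=J\big[1-(1-g_N/J)^2e^{-\sigma}\big]\sim(2+\sqrt2)\,g_N .
$$

In both cases $\Phi=1+\alpha(J-\delta)$, and (20) follows. ∎

## Appendix G: Proof of Theorem 3

The left side of (21) is continuous and strictly increasing in $v$. It equals $M^2$ at $v=0$ and exceeds $0.622M$ at $v=1/2$. The right side is $(0.6151\ldots)M$, which exceeds $M^2$. Thus the root exists and is unique.

Normalize so that $\alpha=0$, $J=1$ and $N=2/3$. Let $\lambda=1-\bar Me^{-v}\ge M$, and define

$$
h(0)=0,\qquad h'(x)=M+\bar M(1-e^{x-v})^+,\qquad k(x)=x-\lambda+h'(x).
$$

The function $h$ is increasing and concave, with $0\le h(x)\le x$. We have $k=h$ on $[0,v]$ and $k(x)=x+M-\lambda$ for $x\ge v$, so $k\ge0$.

For an update started at age $x$ with cutoff $\ell$, (8) becomes

$$
Q(x,\ell)=\mathbb E\Big[\int_0^{\min\{S,\ell\}}(x+s-\lambda)\,ds+h(S)\mathbf 1\{S\le\ell\}+h(x+\ell)\mathbf 1\{S>\ell\}\Big]-h(x).
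$$

An idle piece corresponds to $S=\infty$.

The expression inside the expectation is nondecreasing in $S$. Its derivative for $S<\ell$ is $x+k(S)\ge0$, it jumps by $h(x+\ell)-h(\ell)\ge0$ at $\ell$, and it is constant afterwards. By Lemma 1(c) and the monotonicity of $\epsilon^*$, we have $\mathbb P(S>s)\ge\epsilon^*(s)$ for all $s>0$.

It therefore suffices to prove $Q\ge0$ with $S$ replaced by $S^*$, where $\mathbb P(S^*>s)=\epsilon^*(s)$. As $S^*\le N$, we may assume $\ell\le N$. Integration gives $\mathbb ES^*=M$ and $\mathbb E(S^*)^2=M_2$. The reciprocal hazard rate of $S^*$ is $w(s)=(2-s)(2-3s)/4$, which decreases on $[0,N]$.

*Cutoff $\ell=N$.* Using $\mathbb Eh(S^*)=\int_0^N\epsilon^*h'$, we find

$$
Q(v,N)=M^2+\frac{M_2}2-\lambda M-\int_0^v\big(1-\epsilon^*(s)\big)\big(h'(s)-M\big)ds=0
$$

by (21). Since $\partial_xQ(x,N)=M-h'(x)$, we have $Q(x,N)\ge0$, with equality for $x\ge v$.

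*Ages $x\ge v$.* Here

$$
\partial_xQ(x,\ell)=\epsilon^*(\ell)M-\int_\ell^N\epsilon^*(s)\,ds\ge0,
$$

because an increasing hazard rate implies $\epsilon^*(\ell+s)\le\epsilon^*(\ell)\epsilon^*(s)$. This case thus reduces to $x=v$.

*Ages $x\le v$.* Differentiation gives

$$
\partial_\ell Q=\frac{4R(\ell)}{(2-\ell)^2},\qquad R(\ell)=w(\ell)k(x+\ell)-h(x+\ell)+h(\ell).
$$

For $\ell\le v-x$, we use $k=h$, the concavity of $h$, and $1-w(\ell)\le2\ell$. They give $R(\ell)\ge\ell h(v)(1/v-2)\ge0$.

For $v-x\le\ell\le N$, the term $h(x+\ell)$ is affine in $\ell$, the term $h(\ell)$ is concave, and

$$
\frac{d^2}{d\ell^2}\big[w(\ell)k(x+\ell)\big]=\tfrac32(x+\ell+M-\lambda)+3\ell-4\le\tfrac74+2-4<0 .
$$

So $R$ is concave on this interval and nonnegative at its left end. It follows that $Q(x,\cdot)$ is first nondecreasing and then nonincreasing on $[0,N]$. Since $Q(x,0)=0$ and $Q(x,N)\ge0$, it is nonnegative throughout. Lemma 2(a) now gives (22).

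For sharpness, take $n_j=jN/K$ and $\epsilon_j=\epsilon^*(n_j)$ for $j=1,\ldots,K$. Then $\Delta^{\rm fix}_{\rm avg}=1$, and $S$ is distributed as $S^*$ rounded up to this grid. Use cutoff $n_1$ at ages below $v$ and cutoff $N$ otherwise. The ages are then bounded uniformly in $K$.

For the first kind of update, $Q=O(n_1^2)$ by the same computation as in (24). For the second kind, rounding changes $Q$ from $0$ to $O(n_1)$, and the mean duration is at least $M$. Lemma 2(b) gives $\Delta^{\rm harq}_{\rm avg}\le\lambda+O(1/K)$. ∎
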